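# Repairing Infeasible Network Flow Problems One Minimal Witness at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A network flow problem with $n$ nodes is infeasible precisely when it has a witness, a set of nodes whose net supply is more than the arcs leaving it can carry. We consider a user who is shown a minimal witness, lowers supplies within it by just enough to remove its violation, and asks for another, until none is left. Suppose that the costs of lowering supplies are separable, convex and nondecreasing, and that each correction is made as cheaply as possible. We show that the corrections then add up to a cheapest repair of the whole network, whichever minimal witnesses are shown. The number of rounds, however, depends on the witnesses. For a user who always lowers the cheapest node in a fixed ranking, the usual deletion method can take $2^{n-2}$ rounds, and every method needs $n(n+1)/2$ rounds on some network. Our main result is a polynomial time rule that takes $O(n^3)$ rounds for such a user without knowing the ranking. We also treat users who lower supplies and raise capacities in any way that removes the witness, assuming integer data and integer changes. For them, suitably chosen minimum witnesses (which are NP-hard to find) give polynomially many rounds, and a randomized polynomial time rule gives $L^{O(\sqrt n)}$ expected rounds, where $L$ is the input size.

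**Keywords:** Network flows, infeasibility, minimal witness, supermodular functions

## 1 Introduction

Isolating the cause of an infeasibility is usually one step in a loop. A modeling system displays a small infeasible part of the model, the user corrects that part, and the model is solved again. (See Greenberg [9] and Chinneck [3].) Much is known about the work needed for one diagnosis. In this paper we shall study the loop itself, for network flow problems. Does a sequence of local corrections produce a good repair, and how many diagnoses does it take?

Let $G=(N,A)$ be a network with $n$ nodes and $m$ arcs. Node $i$ has a supply $b(i)$, which is negative for a demand, and arc $(i,j)$ has a capacity $u_{ij}\ge 0$. The *violation* of a node set $S$ is

$$g(S)=b(S)-u(S,N-S),$$

where $u(S,N-S)$ is the capacity of the arcs leaving $S$. We call $S$ a *witness* if $g(S)>0$. By Gale's theorem [8], there is a flow within the capacities having net outflow at least $b(i)$ at every node $i$ if and only if there is no witness.[^1] A witness is *minimal* if it properly contains no witness, and *minimum* if no witness has fewer nodes. Aggarwal, Hao and Orlin [1] found a minimal witness in $O(nm\log(n^2/m))$ time, and proved that finding a minimum witness is NP-hard. They closed by raising the issue of how the infeasibility is then to be corrected.

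We shall use the following model. In each *round*, the system shows a minimal witness $S$ of the current network. The user makes a *correction*, which lowers the values $b(i)$, $i\in S$, by a total equal to the violation of $S$. (Lowering $b(i)$ means that node $i$ ships less or accepts more.) The loop ends when no witness remains. Violations never increase, so no set is shown twice and there are fewer than $2^n$ rounds.

The system sees the corrections, but it is not told the costs behind them. A *myopic user* always makes a correction of least additional cost. A *ranking user* has a fixed ordering of the nodes from cheapest to dearest, and places the whole correction on the cheapest node of $S$. A myopic user with linear costs, who breaks ties by a fixed order of the nodes, is a ranking user.

Our results are as follows.

1. For separable convex nondecreasing costs, a myopic user ends with a cheapest repair, whichever minimal witnesses are shown (Theorem 1).
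2. For a ranking user, the usual deletion method can take $2^{n-2}$ rounds, and $2^{\Omega(\sqrt n)}$ rounds if its order is randomized (Theorem 2). No method can guarantee fewer than $n(n+1)/2$ rounds (Theorem 3).
3. For a ranking user, a polynomial time rule takes $O(n^3)$ rounds without knowing the ranking (Theorem 4). If the ranking is known, the optimal bound $n(n+1)/2$ is attained in polynomial time.
4. Most violated minimum witnesses attain $n(n+1)/2$ for every user who lowers one node per round. With integer data and integer changes, they give polynomially many rounds even if the user splits corrections or raises capacities (Theorem 5). For such users we also give a randomized polynomial time rule with $L^{O(\sqrt n)}$ expected rounds, where $L$ is the input size (Theorem 6).

Earlier work on infeasible networks treats diagnosis and repair as separate problems. Joormann, Orlin and Pfetsch [11] characterize the irreducible infeasible subsystems of a network. Joormann and Pfetsch [12] show that it is NP-hard to restore feasibility by dropping the fewest constraints. When the costs are given to the system, a cheapest repair is a minimum cost flow problem; see also McCormick [15] on least infeasible flows, and Edmonds [6] and Groenevelt [10] on linear and convex optimization over polymatroids. We know of no earlier bound on the length of the loop beyond the obvious ones, namely $2^n$ and, for integer data and corrections, the largest violation.

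Theorem 1 is a polymatroid counterpart of the "red rule" for spanning trees, which discards the worst edge of any cycle [16]. It is also close in spirit to the use of minimal overdemanded sets in the auction of Demange, Gale and Sotomayor [5]. The question of the number of rounds resembles the one that Edmonds and Karp [7] settled for augmenting paths: every choice is correct, but only some choices are fast.

Section 2 proves the optimality of repeated corrections, and Section 3 gives the lower bounds. Section 4 describes a procedure for choosing one minimal witness. Section 5 builds the repair algorithm on it, and Section 6 contains the analysis. Section 7 treats users who follow no ranking, and Section 8 concludes.

[^1]: When $b(N)=0$, these inequalities are the usual mass balance equations. We do not require $b(N)=0$, since corrections change $b(N)$. An excess of supply can be balanced by one isolated demand node, which belongs to no minimal witness.

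## 2 Optimality of Repeated Corrections

We write $R-i$ for $R-\{i\}$. The *deficiency* of a node set $R$ is

$$\delta(R)=\max\{g(S):S\subseteq R\}.$$

Since $g(\emptyset)=0$, we have $\delta(R)\ge 0$, with strict inequality exactly when $R$ contains a witness. One maximum flow computation gives $\delta(R)$: apply the standard transformation to one source and one sink, and contract $N-R$ into the sink [1]. We let $\Delta$ denote the value of $\delta(N)$ before the first round.

In this section $g$ refers to the original network. If the supplies are lowered by a vector $y\ge 0$, the violations become $g_y(S)=g(S)-y(S)$. Cut capacities are submodular, and so

$$g_y(S)+g_y(T)\le g_y(S\cup T)+g_y(S\cap T). \tag{1}$$

A *repair* is a vector $z\ge 0$ with $g_z(S)\le 0$ for all $S$. Its cost is $\sum_i c_i(z_i)$, where each $c_i$ is a convex nondecreasing real function on $[0,\infty)$. A set $T$ is *tight* for the repair $z$ if $g_z(T)=0$. The empty set is tight, and by (1) a union of tight sets is tight.

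**Lemma 1** *Let $z$ be a repair, let $0\le y\le z$, and let $S$ be a minimal witness for $g_y$. If $T$ is tight for $z$ and does not contain $S$, then $z(S-T)-y(S-T)\ge g_y(S)$.*

**Proof:** By (1),

$$g_z(S)-g_z(S\cap T)\le g_z(S\cup T)-g_z(T)\le 0.$$

The left side equals $g_y(S)-g_y(S\cap T)-z(S-T)+y(S-T)$. Further, $g_y(S\cap T)\le 0$, because $S\cap T$ is a proper subset of $S$. □

**Theorem 1** *Suppose that the costs are separable, convex and nondecreasing, and that the user is myopic. Then for every choice of minimal witnesses, the sum of the corrections is a repair of minimum cost.*

**Proof:** Let $y$ be the sum of the corrections so far. We shall show by induction that some cheapest repair $z$ satisfies $z\ge y$. At termination $y$ is itself a repair and costs no more than $z$, which proves the theorem.

Truncating the coordinates of a repair at any value $M\ge\Delta$ leaves a repair of no greater cost. Hence the minimizations in this proof may be taken over compact sets. In particular a cheapest repair exists, and the claim holds for $y=0$.

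Suppose that the correction of the minimal witness $S$ changes $y$ to $y'$. Among the cheapest repairs $z\ge y$, choose one that minimizes $\sum_i\max\{0,y'_i-z_i\}$. Assume that $z_i<y'_i$ for some $i$. Then $i\in S$. Let $T$ be the union of all tight sets that do not contain $i$. By Lemma 1,

$$z(S-T)\ge y(S-T)+g_y(S)\ge y'(S-T).$$

Since $i\in S-T$ and $z_i<y'_i$, some $j\in S-T$ has $z_j>y'_j$.

Take a positive $\varepsilon\le\min\{y'_i-z_i,\ z_j-y'_j\}$. Obtain $z'$ from $z$ by adding $\varepsilon$ to $z_i$ and subtracting it from $z_j$. Then $z'\ge y$. Every tight set that contains $j$ also contains $i$, because $j\notin T$. Hence $z'$ is a repair when $\varepsilon$ is small enough. Moreover,

$$c_i(z_i+\varepsilon)-c_i(z_i)\le c_i(y'_i)-c_i(y'_i-\varepsilon)\le c_j(y'_j+\varepsilon)-c_j(y'_j)\le c_j(z_j)-c_j(z_j-\varepsilon).$$

The outer inequalities follow from convexity. The middle one holds because the user could have moved $\varepsilon$ units of the correction from $i$ to $j$. Thus $z'$ is also a cheapest repair, and it contradicts the choice of $z$. Therefore $z\ge y'$. □

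If $c_i(x)=x$ for all $i$, then every correction is a cheapest one. So the corrections of minimal witnesses always remove the least possible total supply, however they are distributed.

The theorem fails if the system shows the most violated witness, which is the one that a maximum flow supplies. Take $n$ isolated nodes of supply 1 and a ranking user. The successive corrections are $n,n-1,\dots,1$, although a total of $n$ is enough.

## 3 Lower Bounds on the Number of Rounds

The *deletion method* starts with $R=N$ and examines the nodes in some order. It deletes node $i$ from $R$ whenever $\delta(R-i)>0$, and the final set is a minimal witness. This is the deletion filter of Chinneck and Dravnieks [4] applied to nodes. On the networks of the next theorem, algorithm Find-Minimal-Witness of [1] returns the same witness when it tests the nodes in the same order.

**Theorem 2** *For each $d\ge 1$ there are a ranking user and*

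*(a) a network with $d+2$ nodes on which the deletion method, with a suitable fixed order, takes $2^d$ rounds;*

*(b) a network with $6d^2+2$ nodes on which the deletion method, with a new uniformly random order in each round, takes $2^d$ rounds with probability more than $1/2$.*

**Proof:** Take a node $s$ of supply $2^d$ and an isolated node $t$ of demand $2^d$. For each $j=0,\dots,d-1$, add $r$ leaves of supply zero, each entered by an arc from $s$ of capacity $2^j$. We call this the capacity of the leaf. Every witness contains $s$, and the user ranks $s$ cheapest.

During a run of the deletion method, let $x$ be the current supply of $s$ minus the capacity of the deleted leaves. Then $x=\delta(R)$ is a positive integer that starts at no more than $2^d$ and never increases. A leaf of capacity $2^j$ is deleted exactly when $x>2^j$. Thus if $x\le 2^{j+1}$ before this leaf is examined, then $x\le 2^j$ afterwards.

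Call an order *slow* if it has a subsequence of leaves with capacities $2^{d-1},2^{d-2},\dots,1$. A slow order produces a witness of violation 1. If all the orders are slow, the loop takes $2^d$ rounds. Taking $r=1$ proves (a).

For (b), let $r=6d$. Generate the order by giving each node an independent uniform time in $[0,1]$, and divide $[0,1]$ into $2d$ equal intervals. Scan the intervals in turn, looking first for a leaf of capacity $2^{d-1}$. If an interval contains a leaf of the capacity sought, call it a hit and seek the next smaller capacity from the following interval on. If there are $d$ hits, the order is slow.

There are at most $4^d$ patterns of hits and misses with fewer than $d$ hits. Each pattern determines the $h_j$ intervals in which capacity $2^j$ is sought and missed, and $\sum_j h_j\ge d$. Its probability is therefore at most

$$\prod_j\left(1-\frac{h_j}{2d}\right)^{6d}\le e^{-3d}.$$

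The probability that one of the first $2^d$ orders is not slow is at most $(8/e^3)^d<1/2$. □

We next give a bound that applies to every method, including one that knows the costs and has unlimited time.

**Theorem 3** *For each $n$ there are a network with $n$ nodes and a ranking user for which every choice of minimal witnesses takes at least $n(n+1)/2$ rounds.*

**Proof:** Write $[k]=\{1,\dots,k\}$, and let $N=[n]$ and $a_k=(n+1)^k$. Node $k$ has supply $ka_k$, and it has an arc of capacity $a_k$ to each node $i<k$. The original violations are then

$$g(S)=\sum_{k\in S}a_k\,|S\cap[k]|.$$

Let it cost $n+1-k$ per unit to lower $b(k)$, so that the user always lowers the node of largest index. A repair $z$ costs

$$\sum_k z([k])\ge\sum_k g([k])=\sum_k b([k]).$$

Equality holds only for $z=b$, and $b$ is a repair. By Theorem 1, the corrections at node $k$ must add up to $ka_k$.

Consider a round in which node $k$ is lowered. Let $y$ be the sum of the earlier corrections, let $S\subseteq[k]$ be the witness shown, and let $i$ be its smallest node. Since $S$ is minimal,

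$$g_y(S)\le g_y(S)-g_y(S-i)\le g(S)-g(S-i)=\sum_{j\in S}a_j<\left(1+\frac1n\right)a_k.$$

Since $(k-1)(1+1/n)<k$, node $k$ is lowered in at least $k$ rounds. Summing over $k$ gives the result. □

## 4 The Peeling Procedure

From now on, $g$ and $\delta$ refer to the current network unless we say otherwise. In Theorem 2, the deletion method wastes the deficiency of $R$ by making costly deletions first. The procedure of Figure 1 always makes the deletion that loses the least. This is the smallest-last ordering of Matula and Beck [14], applied to the function $\delta$. Peeling of this kind is also used to find dense subsets for supermodular functions [2].

```
Procedure Peel(R);          /* R contains a witness */
begin
  while δ(R − i) > 0 for some i ∈ R do
    delete from R the node i for which δ(R − i) is largest,
      breaking ties in favor of the smallest index;
  return R;
end;
```

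Figure 1: The procedure *Peel*

The set returned contains a witness, and none of its proper subsets does. Hence it is a minimal witness. The procedure solves $O(n^2)$ maximum flow problems. We shall now show that its answers are nested as long as the same node keeps being lowered.

**Lemma 2** *Suppose that every witness contained in $R$ contains the node $v$. Suppose that in consecutive rounds the system shows Peel(R), computed in the current network, and the user places the whole correction on $v$. Then $R$ contains no witness after at most $|R|$ rounds.*

**Proof:** Let $\delta$ be the deficiency before the first of these rounds, and let $\delta_\theta$ be the deficiency after $b(v)$ has been lowered by a total of $\theta$. Every witness in $R$ loses exactly $\theta$, so

$$\delta_\theta(X)=\max\{0,\delta(X)-\theta\}\quad\text{for all }X\subseteq R. \tag{2}$$

Let $r=|R|$, and define a chain $R=X_r\supset X_{r-1}\supset\dots\supset X_0=\emptyset$. Here $X_{l-1}=X_l-i$ for the node $i\in X_l$ that maximizes $\delta(X_l-i)$, with ties broken as in Peel. The chain does not depend on $\theta$.

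For $0\le\theta<\delta(R)$, let $j$ be the index with $\delta(X_{j-1})\le\theta<\delta(X_j)$. We claim that Peel returns $X_j$. For $l>j$, the largest value of $\delta(X_l-i)$ is $\delta(X_{l-1})>\theta$. By (2), the same nodes maximize $\delta(X_l-i)$ and $\delta_\theta(X_l-i)$, and Peel passes from $X_l$ to $X_{l-1}$. At $X_j$ we have $\delta(X_j-i)\le\delta(X_{j-1})\le\theta$ for every $i\in X_j$, and Peel stops.

Since $X_j$ is a minimal witness, its violation is $\delta_\theta(X_j)=\delta(X_j)-\theta$. The correction therefore raises $\theta$ to $\delta(X_j)$, and the next round, if there is one, has a larger index $j$. There are only $r$ possible indices. □

**Corollary 1** *For a ranking user whose ranking is known, a polynomial time rule ends the loop in at most $n(n+1)/2$ rounds.*

**Proof:** Let $R_k$ consist of the $k$ dearest nodes. For $k=1,\dots,n$, show Peel($R_k$) until $\delta(R_k)=0$. Once $\delta(R_{k-1})=0$, every witness in $R_k$ contains the cheapest node of $R_k$, and the user lowers that node. By Lemma 2, step $k$ takes at most $k$ rounds. □

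By Theorem 3, this bound cannot be improved.

## 5 The Repair Algorithm

We now suppose that the ranking is unknown. When the user lowers node $v$ of a witness $S$, the system learns that $v$ is cheaper than every other node of $S$. It keeps the transitive closure of these observations as a strict partial order, in which $i\prec j$ means that $i$ is known to be cheaper than $j$. Let

$$D(i)=\{i\}\cup\{j:i\prec j\}.$$

A set $R$ is *closed* if $D(i)\subseteq R$ for every $i\in R$. A node $i\in R$ is *exposed* if no $j\in R$ satisfies $j\prec i$. The exposed nodes are those that might still be the cheapest node of $R$. Deleting an exposed node from a closed set leaves a closed set.

The algorithm, given in Figure 2, works in *phases*, one for each pass through its outer loop. A phase begins by shrinking $N$ to a closed set $R$ that contains a witness, but loses all its witnesses if any exposed node is deleted. If $R$ has several exposed nodes, the user must choose among them, and the system learns a new comparison. If $R$ has just one, the system knows which node will be lowered, and Lemma 2 applies.

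```
Algorithm Repair;
begin
  let ≺ be the empty relation;
  while δ(N) > 0 do
  begin
    R := N;
    while δ(R − i) > 0 for some exposed node i of R do R := R − i;
    repeat
      S := Peel(R);          /* R itself is left unchanged */
      show S, and let v be the node that the user lowers;
      add v ≺ j for each j ∈ S − v, and take the transitive closure;
    until δ(R) = 0 or the relation ≺ has changed;
  end;
end;
```

Figure 2: The Repair Algorithm

## 6 Correctness of the Algorithm and the Number of Rounds

For a ranking user, the relation $\prec$ is always contained in the true ranking. The set $R$ of each phase is closed, and $\prec$ does not change before the last round of the phase. Exposed nodes and the sets $D(v)$ will refer to the start of the phase. The analysis has three steps:

(1) Throughout a phase, the user lowers one and the same exposed node.

(2) The phases with several exposed nodes take at most $n(n-1)/2$ rounds in all.

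(3) The phases with one exposed node take at most $n(n+1)(n+2)/6$ rounds in all.

**Lemma 3** *During a phase, every witness contained in $R$ contains all the exposed nodes of $R$. In each round of the phase, a ranking user lowers the cheapest node of $R$, and this node is exposed.*

**Proof:** When $R$ has been selected, $\delta(R-i)=0$ for each exposed node $i$. This remains true, since violations never increase. The cheapest node of $R$ is exposed, because $\prec$ agrees with the ranking. It therefore belongs to the witness shown, and it is the cheapest node of that witness. □

**Lemma 4** *The phases in which $R$ has at least two exposed nodes take at most $n(n-1)/2$ rounds in all.*

**Proof:** Let $v$ be the node lowered in the first round of such a phase, and let $w$ be another exposed node. Two exposed nodes are incomparable. By Lemma 3, $w$ lies in the witness shown, so the round adds the new pair $v\prec w$ and ends the phase. A strict partial order on $n$ nodes has at most $n(n-1)/2$ pairs. □

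**Lemma 5** *The phases in which $R$ has exactly one exposed node take at most $n(n+1)(n+2)/6$ rounds in all.*

**Proof:** Let $v$ be the exposed node. It is the only minimal element of $R$ under $\prec$, so $R\subseteq D(v)$. Since $R$ is closed, $R=D(v)$. By Lemma 3, every witness in $R$ contains $v$, and the user lowers $v$ in every round. No new pair is added to $\prec$. Hence the phase continues until $\delta(R)=0$, and by Lemma 2 it takes at most $|D(v)|$ rounds.

This set $R$ never contains a witness again. Since $D(v)$ can only grow, a later phase whose only exposed node is $v$ must have a strictly larger set $D(v)$. If $v$ is the $k$-th dearest node, then $|D(v)|\le k$ at all times. The phases belonging to $v$ thus take at most $1+2+\dots+k$ rounds. Finally, $\sum_{k=1}^n k(k+1)/2=n(n+1)(n+2)/6$. □

**Theorem 4** *For every network and every ranking user, algorithm Repair shows only minimal witnesses and removes all witnesses in at most*

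$$K=\frac{n(n-1)}2+\frac{n(n+1)(n+2)}6$$

*rounds. Each round requires $O(n^2)$ maximum flow computations and polynomial additional work. The result is a cheapest repair for all nonnegative linear costs that agree with the ranking.*

**Proof:** Every set shown is returned by Peel, and the algorithm stops only when $\delta(N)=0$. Lemmas 4 and 5 bound the number of rounds. Selecting $R$ and running Peel each take $O(n^2)$ evaluations of $\delta$. The last assertion follows from Theorem 1. □

A user may be willing to lower a supply only up to some point, beyond which it becomes more expensive. The algorithm handles this with one change. Whenever a correction is not placed entirely on one exposed node of $R$, we *restart* it on the current network, with $\prec$ empty.

**Corollary 2** *Suppose that the costs are convex, nondecreasing and piecewise linear, with $p$ breakpoints in all. Suppose that the user is myopic, and breaks ties between equal marginal costs by a fixed order of the nodes. Then algorithm Repair with restarts, without knowing the costs, reaches a cheapest repair in at most $(p+1)(K+1)$ rounds.*

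**Proof:** Call a round special if the total correction at some node reaches or passes a breakpoint that it had not reached before. There are at most $p$ special rounds. Between them, the user follows a fixed ranking by marginal cost. By Lemma 3, every run of the algorithm that ends in a restart contains a special round. Hence there are at most $p+1$ runs.

Consider the rounds of one run, excluding a round that causes a restart. In each of them the user lowers a single exposed node $v$. No node $j$ of the witness satisfies $j\prec v$, and so $\prec$ remains a strict partial order. Any linear extension of the final order is a ranking that would have produced these same rounds. By Theorem 4 there are at most $K$ of them. Optimality follows from Theorem 1. □

## 7 Users Who Follow No Ranking

We now allow the user to be inconsistent, and also to raise capacities. We shall bound only the number of rounds, and make no claim about the cost.

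An *item* is a node or an arc, and $q=n+m$ is the number of items. The items that *occur* in a set $S$ are its nodes and the arcs leaving it. To *relax* an item by $x\ge 0$ is to lower its supply, or raise its capacity, by $x$. This lowers $g(S)$ by $x$ if the item occurs in $S$, and leaves $g(S)$ unchanged otherwise. A *general user* may relax any items in any way, provided that the set shown ceases to be a witness. We say that the loop is *integral* if the data and all the relaxations are integers. We assume that $\Delta>0$.

**Theorem 5** *Suppose that the system always shows a minimum witness, and among those one of largest violation. For a general user, the number of rounds is at most*

*(a) $n(n+1)/2$, if in each round some node of the witness $S$ is relaxed by at least $g(S)$;*

*(b) $nq$, if in each round some item occurring in $S$ is relaxed by at least $g(S)$;*

*(c) $2nq(1+\log_2\Delta)$, if the loop is integral.*

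**Proof:** The size of a minimum witness never decreases. Let stage $k$ consist of the rounds in which it equals $k$. If an item occurring in $S$ is relaxed by at least $g(S)$ during stage $k$, then it never again occurs in a witness of size $k$, because $S$ was the most violated of these. This proves (b). In case (a), each round of stage $k$ eliminates a node in this way and requires $k$ nodes that are not yet eliminated. The stage therefore has at most $n-k+1$ rounds, which proves (a).

For (c), note that the violations shown within a stage are nonincreasing integers between 1 and $\Delta$. Divide the stage into blocks, where a block that starts with violation $V$ lasts while the violation shown exceeds $V/2$. There are at most $1+\log_2\Delta$ blocks.

Let $r_e$ be the total relaxation of item $e$ since the start of the block. Suppose that $S$ is shown with violation $V'$. Its violation at the start of the block was at most $V$, so $r_e\le V-V'$ for each item $e$ occurring in $S$. The round relaxes these items by a total of at least $V'$. Hence $\sum_e\min\{r_e,V\}$ increases by at least $V'>V/2$. This sum never exceeds $qV$, and so a block has at most $2q$ rounds. □

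Part (a) is optimal by Theorem 3. The choice among the minimum witnesses is essential. In the star of Theorem 2, take instead one leaf of capacity $2^d$ and one of capacity $2^d+2^j$ for each $j<d$, and let $b(s)=-b(t)=(d+1)2^d$. While $b(s)>d2^d$, a witness omits at most $d$ leaves, and some $d$ leaves have total capacity exactly $b(s)-1$. A user who lowers $b(s)$ can thus be shown $2^d$ minimum witnesses of violation 1.

The rule of Theorem 5 solves an NP-hard problem in each round. We shall now give a rule that avoids this, at the price of more rounds. Call a node $i\in R$ *free* in $R$ if $\delta(R-i)>0$. A set that contains a witness and has no free node is a minimal witness. The procedure of Figure 3 removes all the witnesses in $R$ by recursing on random subsets with fewer free nodes. Its parameters $F$, $f$ and $k$ are fixed when the call begins.

```
Procedure Clear(R);          /* R contains a witness */
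begin
  F := the set of free nodes of R;  f := |F|;  k := ⌈√f / 2⌉;
  if f = 0 then show R
  else while δ(R) > 0 do
  begin
    repeat
      choose j uniformly from {0, ..., k};
      choose Z uniformly among the j-element subsets of F;
      X := R − Z;
    until δ(X) > 0 and X has at most f − k free nodes;
    Clear(X);
  end;
end;
```

Figure 3: The procedure *Clear*

Fix a call with $f\ge 1$, and let $\mu$ be the distribution of one draw of $X$. This distribution does not change during the call. Call $X$ *acceptable* if it currently passes the test of the repeat loop. The next lemma adapts the square root tradeoff that Karp, Upfal and Wigderson [13] used for parallel search in independence systems.

**Lemma 6** *As long as $\delta(R)>0$, a set drawn from $\mu$ is acceptable with probability at least $1/(4n)$.*

**Proof:** Order $F$ at random, and let $X_j$ be $R$ without the first $j$ nodes. Violations never increase, so the free nodes of $X_j$ lie in $F\cap X_j$. In particular, $X_k$ is acceptable if it contains a witness.

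Suppose that none of $X_0,\dots,X_k$ is acceptable. Then for some $j<k$, the set $X_j$ contains a witness and has at least $f-k+1$ free nodes, while the next node deleted is not free. For a given $j$ this has probability at most $1-(f-k+1)/(f-j)\le(k-1)/f$. Since $k\le\sqrt f$ and $k-1<\sqrt f/2$, the sum over $j$ is less than $1/2$.

Thus some $X_j$ is acceptable with probability at least $1/2$. For a uniformly chosen $j$, the probability is at least $1/(2(k+1))\ge 1/(4n)$. □

In what follows, the user may know all the past random choices of the system, but not the future ones.

**Lemma 7** *If the loop is integral, then a call of Clear makes at most $B=32nq^3\ln(1+\Delta)$ direct recursive calls in expectation, whatever happened before it.*

**Proof:** Let $\alpha(Y,e)$ be the largest violation of a witness contained in $Y$ in which item $e$ occurs, or 0 if there is none. This is a nonincreasing integer between 0 and $\Delta$. Hence the potential

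$$\Psi=\sum_e\sum_Y\mu(Y)\ln(1+\alpha(Y,e))$$

is nonincreasing and lies between 0 and $q\ln(1+\Delta)$.

Consider the moment before a set is selected for a recursive call, and let $\varepsilon=1/(8nq)$. Define

$$\mathcal Y(X,e)=\{Y:0<\alpha(Y,e)\le\alpha(X,e)\}.$$

Say that $X$ is *low* for $e$ if $\alpha(X,e)>0$ and $\mu(\mathcal Y(X,e))<\varepsilon$. All the sets that are low for $e$ lie in $\mathcal Y(X^*,e)$, where $X^*$ is the one with the largest value of $\alpha(\cdot,e)$. So they have total measure less than $\varepsilon$. By Lemma 6, the acceptable set $X$ that is selected is low for some item with probability at most $4nq\varepsilon=1/2$.

Suppose that $X$ is low for no item, and let $S$ be its most violated subset. When Clear($X$) returns, $S$ is no longer a witness. Some item $e$ occurring in $S$ has therefore been relaxed by at least $g(S)/q=\alpha(X,e)/q$, where these values are taken before the call. For each $Y\in\mathcal Y(X,e)$, the value $\alpha=\alpha(Y,e)\ge 1$ falls to some $\alpha'\le(1-1/q)\alpha$, and

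$$\ln(1+\alpha)-\ln(1+\alpha')\ge\frac{\alpha-\alpha'}{1+\alpha}\ge\frac1{2q}.$$

These sets have measure at least $\varepsilon$, so $\Psi$ falls by at least $\varepsilon/(2q)$.

Given the past, each recursive call thus lowers $\Psi$ by at least $\varepsilon/(4q)=1/(32nq^2)$ in expectation. The total decrease is at most $q\ln(1+\Delta)$, and the bound follows. □

**Theorem 6** *For a general user in an integral loop, Clear(N) shows only minimal witnesses and removes all witnesses in an expected number of rounds at most*

$$\left(32n(n+m)^3\ln(1+\Delta)\right)^{\lceil 4\sqrt n\,\rceil}.$$

*The expected time between consecutive rounds is polynomial in the size of the current network.*

**Proof:** A set is shown only when it contains a witness and has no free node. We prove by induction on the integer $h$ that a call with $4\sqrt f\le h$ takes at most $B^h$ rounds in expectation, whatever happened before it. If $f=0$, the call takes one round. Otherwise, each set on which it recurses has $f'$ free nodes, where

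$$f'\le f-\sqrt f/2\le(\sqrt f-1/4)^2.$$

Hence $4\sqrt{f'}\le h-1$. Given that a recursive call is made, it takes at most $B^{h-1}$ rounds in expectation, and Lemma 7 completes the induction. The first call has $f\le n$.

Every call shows at least one witness. Between consecutive rounds, therefore, only $O(\sqrt n)$ calls end or begin. By Lemma 6, selecting a set takes at most $4n$ draws in expectation, and each draw is tested with at most $n+1$ maximum flow computations. □

## 8 Conclusion

Minimal witnesses allow an infeasible network to be repaired by local decisions. When supplies are lowered at separable convex nondecreasing costs, the cheapest corrections of successive minimal witnesses form a cheapest repair. The choice of witnesses decides whether this takes polynomially or exponentially many rounds. For a ranking user, the best possible guarantee is exactly $n(n+1)/2$ rounds, and $O(n^3)$ rounds can be achieved in polynomial time without knowing the ranking. Sections 2 and 4 to 6 use the network only through inequality (1) and the computation of $\delta$. They therefore apply to any supermodular function $g$ with $g(\emptyset)=0$, with submodular function minimization in place of maximum flow.

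Two questions are left open. We do not know whether a polynomial time rule can achieve $O(n^2)$ rounds for an unknown ranking. Nor do we know whether a polynomial time rule can achieve polynomially many rounds for a general user in an integral loop. Theorem 5 shows that a short sequence of minimal witnesses is always available there, so the remaining difficulty is a computational one.

## References

[1] Aggarwal, C. C., J. Hao and J. B. Orlin. 1994. *Diagnosing Infeasibilities in Network Flow Problems.* Sloan School Working Paper 3696, MIT. Journal version, with R. K. Ahuja, in Mathematical Programming 81 (1998), 263-280.

[2] Chekuri, C., K. Quanrud and M. R. Torres. 2022. *Densest Subgraph: Supermodularity, Iterative Peeling, and Flow.* Proceedings of the ACM-SIAM Symposium on Discrete Algorithms.

[3] Chinneck, J. W. 2008. *Feasibility and Infeasibility in Optimization.* Springer.

[4] Chinneck, J. W. and E. W. Dravnieks. 1991. *Locating Minimal Infeasible Constraint Sets in Linear Programs.* ORSA Journal on Computing 3, 157-168.

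[5] Demange, G., D. Gale and M. Sotomayor. 1986. *Multi-Item Auctions.* Journal of Political Economy 94, 863-872.

[6] Edmonds, J. 1970. *Submodular Functions, Matroids, and Certain Polyhedra.* In Combinatorial Structures and Their Applications, Gordon and Breach, 69-87.

[7] Edmonds, J. and R. M. Karp. 1972. *Theoretical Improvements in Algorithmic Efficiency for Network Flow Problems.* Journal of the ACM 19, 248-264.

[8] Gale, D. 1957. *A Theorem on Flows in Networks.* Pacific Journal of Mathematics 7, 1073-1082.

[9] Greenberg, H. J. 1993. *How to Analyze the Results of Linear Programs, Part 3: Infeasibility Diagnosis.* Interfaces 23, 120-139.

[10] Groenevelt, H. 1991. *Two Algorithms for Maximizing a Separable Concave Function over a Polymatroid Feasible Region.* European Journal of Operational Research 54, 227-236.

[11] Joormann, I., J. B. Orlin and M. E. Pfetsch. 2016. *A Characterization of Irreducible Infeasible Subsystems in Flow Networks.* Networks 68, 121-129.

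[12] Joormann, I. and M. E. Pfetsch. 2018. *Complexity of Minimum Irreducible Infeasible Subsystem Covers for Flow Networks.* Discrete Applied Mathematics 244.

[13] Karp, R. M., E. Upfal and A. Wigderson. 1988. *The Complexity of Parallel Search.* Journal of Computer and System Sciences 36, 225-253.

[14] Matula, D. W. and L. L. Beck. 1983. *Smallest-Last Ordering and Clustering and Graph Coloring Algorithms.* Journal of the ACM 30, 417-427.

[15] McCormick, S. T. 1997. *How to Compute Least Infeasible Flows.* Mathematical Programming 78, 179-194.

[16] Tarjan, R. E. 1983. *Data Structures and Network Algorithms.* SIAM.
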